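# The Depth Cost of Connectivity-Guided Sparsification of 2-FWL GNNs: An Exact Exponential Bound and a Linear-Size Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-Sparsify lowers the cost of a 2-FWL layer by dropping every 3-node interaction that leaves a biconnected component. We determine how many additional layers this costs. In the worst case, matching $L$ dense layers takes **exactly $3(2^L-1)$** sparsified layers. Local structural encodings, including random-walk probabilities of any fixed length, save at most three of them. We then remove the exponential loss. At most $3n$ canonical shortcuts and a few integer features, all computed in linear time, reduce the required depth to $L+O(\min\{L,\log n\})$. The resulting network adds no 3-node interaction and discards all other cross-block pairs. Its depth overhead has the optimal order when $L$ is at most logarithmic in $n$.

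## 1 Introduction

Graph neural networks (GNNs) based on the 2-FWL test, such as PPGN (Maron et al. 2019), update each node pair through every pivot node. One layer evaluates $n^3$ interactions. Co-Sparsify (Chen et al. 2026a) retains an interaction among three distinct nodes only if they share a biconnected component. Its authors argue that the others add no expressive power.

A trained network, however, has a fixed depth, and the discarded interactions are the ones that let 2-FWL double its range across cut nodes. The source paper's proof asserts that the sparse and dense models induce the same partition of pairs layer by layer. This already fails on paths. We therefore ask: **How much depth does connectivity-guided sparsification cost, and can the cost be avoided at the same sparsity?**

Our main observation is that the dense color of a pair can be read from a *word* of within-block colors along the block-cut tree. Simulating a dense layer then reduces to collecting multisets of such words. Co-Sparsify collects them one block at a time, and suitable shortcuts collect them in amortized constant depth.

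Our contributions are as follows:

- We determine the exact worst-case depth of Co-Sparsify, $3(2^L-1)$. The upper bound holds for all graphs, whatever their size and blocks.
- We prove that no local structural encoding lowers this by more than three layers, while resistance distance lowers it to $O(L)$.
- We construct a network with $O(n+\sum_B|B|^3)$ interactions per layer, summed over blocks $B$, that needs depth only $L+O(\min\{L,\log n\})$.
- We show that no encoding of the topology lets the Co-Sparsify update beat depth $(2-o(1))L$.

## 2 Preliminaries

**Notation.** Graphs are finite, simple and undirected, with node and edge labels. The edge label $e(u,v)$ is $0$ exactly for non-edges. Multisets are written $\{\!\{\cdot\}\!\}$. When comparing graphs $G$ and $H$, "$X$ determines $Y$" means that $Y$ is a function of $X$, with the same function for both graphs.

**Graph Connectivity.** A *block* is a biconnected component or a bridge. The *block-cut tree* of a connected component joins each block to every node it contains. The tree path $u=c_0,B_1,c_1,\dots,B_k,c_k=v$ is the *route* from $u$ to $v$. We put $d(u,v)=k$, and $d(u,v)=\infty$ across components. A pair is *local* if $d(u,v)\le1$. Ordinary graph distance is written $\mathrm{dist}$.

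**2-FWL GNNs.** With injective aggregation, every model considered here is a color refinement
$$h_{t+1}(u,v)=\Big(h_t(u,v),\ \{\!\{(h_t(u,z),h_t(z,v)):z\in P(u,v)\}\!\}\Big).\tag{1}$$

- The *dense* model $\chi_t$ stores all pairs and has $P(u,v)=V$. The color $\chi_0(u,v)$ records both node labels, $e(u,v)$, and whether $u=v$.
- *Co-Sparsify*, written $\sigma_t$, stores the pairs within each component and starts from $\sigma_0=\chi_0$. The set $P(v,v)$ is the component of $v$. For $u\ne v$, the set $P(u,v)$ is their common block if they have one, and $\{u,v\}$ otherwise.

The color $\sigma_{t+1}(u,v)$ determines $\sigma_t(u,u)$ and $\sigma_t(v,v)$. Hence $\sigma_{t+2}(u,u)$ determines $\{\!\{(\sigma_t(u,v),\sigma_t(v,v)):v\in P(u,u)\}\!\}$. We call these two layers a *hop*.

**Structural Encodings.** An *encoding* is an isomorphism-invariant function $p(u,v)$ of the unlabeled graph and the pair, appended to $\sigma_0$. It is *$K$-local* if it vanishes when $\mathrm{dist}(u,v)>K$ and otherwise depends only on the subgraph induced by the nodes within distance $K$ of $u$ or $v$, with $u,v$ marked. Relative random walk probabilities (RRWP) with at most $K$ steps are $K$-local.

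**Expressive Power.** A model *separates* $G$ and $H$ at depth $t$ if their *histograms*, the multisets of all stored colors at layer $t$, differ. Co-Sparsify's component-wise readout is at least as fine, and is equivalent on connected graphs. Our lower bounds use trees, so all results cover that readout too.

**Problem Setup.** A sparse model *matches $L$ dense layers at depth $T$* if it separates at depth $T$ all graph pairs that the dense model, without encodings, separates at depth $L$. We seek the least such $T$.

## 3 Related Work

**Weisfeiler–Leman and decompositions.** Kiefer, Ponomarenko, and Schweitzer (2019) and Kiefer and Neuen (2019) relate stable colors to biconnected and triconnected components. Zhang et al. (2023) show that resistance distance lets a GNN detect cut nodes. PlanE (Dimitrov et al. 2023) recurses over decomposition trees of planar graphs.

**Iteration numbers.** It is folklore that paths need linearly many rounds of 1-WL and logarithmically many of 2-FWL. Grohe and Verbitsky (2006) and Grohe and Kiefer (2021) identify bounded-treewidth and planar graphs in logarithmically many rounds, using higher dimensions. Our lower bound for encodings adapts the parity gadgets of Cai, Fürer, and Immerman (1992), which Fürer (2001) used to delay refinement.

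**Sparsified 2-FWL.** The closest work is Co-Sparsify and its successor DA-2-FWL (Chen et al. 2026b), which also splits at separation pairs. The latter proves a communication-latency bound, and equivalence with the dense model at stability for treewidth at most two. On trees it uses a subset of Co-Sparsify's interactions, so our lower bounds apply to it.

**Position of This Work.** We compare sparse and dense models at every finite depth, on arbitrary graphs. Lemma 1 is a depth-preserving composition argument in the tradition of Feferman and Vaught (1959) and Hanf (1965). The shortcuts borrow heavy paths from Sleator and Tarjan (1983), and the compressed tree with its rank zones from Harel and Tarjan (1984).

## 4 Method

This section gives statements and proof sketches. Appendix A contains the full proofs.

### 4.1 Route Principle

A *lettering* $\tau$ colors the local pairs so that $\tau(x,y)$ determines $\tau(y,x)$. The *word* of a route is
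$$w(u,v)=\tau(c_0,c_0)\,\tau(c_0,c_1)\,\tau(c_1,c_1)\cdots\tau(c_k,c_k).$$
For letterings $\tau_j$ with words $w_j$, define
$$D_j(u,v)=\begin{cases}w_j(u,v)&\text{if }d(u,v)\le2^j,\\(\infty,\tau_j(u,u),\tau_j(v,v))&\text{otherwise,}\end{cases}$$
$$N_j(x,y)=\{\!\{(w_j(x,t),w_j(t,y)):\min(d(x,t),d(t,y))\le2^j\}\!\}.$$

**Lemma 1 (Local Pairs Suffice).** *Let $\tau_{j_0},\dots,\tau_J$ be letterings of $G$ and $H$. Suppose that:*

1. *$D_{j_0}$ determines $\chi_{j_0}$;*
2. *for $j<J$ and every local pair, $w_{j+1}(x,y)$ determines $w_j(x,y)$ and $N_j(x,y)$;*
3. *both graphs have the same multiset of letters $\tau_J(v,v)$.*

*Then $D_J$ determines $\chi_J$.*

*Proof sketch.* Sort the pivots of $(u,v)$ by where they branch off its route. Nearby pivots are listed by local pairs on the route. Distant ones are counted by subtraction. ∎

Rooting makes this computation one-directional. Root each block-cut tree at any node or block. A *family* is a block without its parent node, if it has one. A root node forms a family by itself. The families partition $V$.

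The *parent* of a node is the parent node of its family. This defines a forest on $V$, to which "child", "ancestor" and the "depth" of a node refer. Give each node a *tag* that includes its depth and the value of $e$ between it and its parent.

Fix $L$ and put $\Lambda=2^{L+1}$. For $x,y$ in a family $\Phi$, let $\beta_0(x,y)$ consist of $\chi_0(x,y)$ and both tags. Write $\beta_j(x)=\beta_j(x,x)$, and define
$$M_j(z)=\{\!\{\beta_j(z_1)\cdots\beta_j(z_k):z,z_1,\dots,z_k\text{ is a downward path},\ 0\le k\le\Lambda\}\!\},$$
$$\beta_{j+1}(x,y)=\Big(\beta_j(x,y),\ \{\!\{(\beta_j(x,z),\beta_j(z,y),M_j(z)):z\in\Phi\}\!\}\Big).\tag{2}$$
Let $\mathrm{up}_j(v)$ list the $\beta_j$-values of $v$ and its first $2^j$ ancestors, or all its ancestors if there are fewer.

**Lemma 2 (Bottom-Up Colors Suffice).** *If $G$ and $H$ have the same multiset of values $\mathrm{up}_{L+1}(v)$, then they have the same $\chi_L$-histogram, and $\mathrm{up}_{L+1}(v)$ determines $\chi_L(v,v)$.*

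*Proof sketch.* A route ascends, takes at most one step within a family, and descends. The colors of the ancestors list all such routes, so Lemma 1 applies. ∎

### 4.2 Shortcut Neighborhood Construction

Root each block-cut tree at its center. The center is unique because all leaves lie on the same side of the bipartition.

In the resulting forest on $V$, a leaf has *rank* 1. Any other node has the largest rank among its children, plus one if that rank occurs at least twice. This is the Strahler number. At most one child shares its parent's rank, so the forest splits into maximal paths of constant rank. We call these paths *spines* and their top nodes *heads*.

If $x$ has a parent, its *anchor* $\alpha(x)$ is the head of the parent's spine. We add the following *shortcuts* whenever their endpoints exist:

- a non-head $x$ is joined to $\alpha(x)$;
- a head $x$ of rank $r$ is joined to $\alpha(x),\alpha^2(x),\dots,\alpha^r(x)$.

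The construction is isomorphism-invariant and does not depend on $L$.

### 4.3 Message Passing Scheme and Readout

The *shortcut network* $\xi_t$ stores only the local pairs and both orientations of each shortcut. It applies (1) with Co-Sparsify's pivots, except that $P(v,v)$ contains only the nodes $z$ for which $(v,z)$ is stored.

Tags additionally record the rank and whether the node is a head. The color $\xi_0(u,v)$ contains $\chi_0(u,v)$, both tags, a flag for local pairs, and the index $k$ if the pair is a shortcut $\{x,\alpha^k(x)\}$. The readout is the histogram.

### 4.4 Expressive Power Study

**Theorem 3 (Exact Depth of Co-Sparsify).** *For every $L\ge1$, Co-Sparsify matches $L$ dense layers at depth $3(2^L-1)$. No smaller depth suffices, even on labeled paths.*

*Proof sketch.* Extending words by one block takes a hop. The conditions of Lemma 1 are met after $2^{L+1}-3$ layers, and counting routes from their midpoints takes $2^L$ more. Conversely, $L$ dense layers detect labels at distance $3\cdot2^L-2$. ∎

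For example, five dense layers can require 93 sparse ones. One might expect $K$-step RRWP to divide this number by $K$, but it does not.

**Theorem 4 (Local Encodings Save at Most Three Layers).** *For all $L\ge2$ and $K\ge1$, there are two labeled trees that the dense model separates at depth $L$, but for which Co-Sparsify with any $K$-local encoding needs depth at least $3(2^L-1)-3$.*

*Proof sketch.* Inside a regular tree, a local encoding reveals only distance. We choose labels so that a parity signal cancels in every sum over a distant sphere. It then advances one level per hop. ∎

**Theorem 5 (Shortcuts Restore Depth).** *On graphs whose ranks are at most $s$, the shortcut network matches $L$ dense layers at depth*
$$L+2+9\min\{s,\,2L+3\}.$$
*At this depth it also distinguishes any two nodes of a graph whose colors $\chi_L(v,v)$ differ. On $n$-node graphs one may take $s\le1+\log_2n$.*

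*Proof sketch.* Group the ranks into zones $[2^g,2^{g+1})$. Shortcuts cross a zone in a constant number of hops. Since (2) depends only on lower nodes, each zone boundary delays the computation once, rather than once per simulated layer. ∎

**Theorem 6 (Global Encodings).**

*(a) With resistance distance as its encoding, Co-Sparsify matches $L$ dense layers at depth $6L+O(1)$.*

*(b) For every $h\ge2$, there are two labeled trees on $2^{2h+1}-1$ nodes that the dense model separates at depth $h+\lceil\log_24h\rceil$, but for which Co-Sparsify with any encoding needs depth at least $2h-2$.*

*Proof sketch.* Resistance distance reveals a root and the ancestor relation in constant depth. For (b), nested parities cost one dense layer each, but one hop each in the sparse model. ∎

Part (b) also covers the shortcut network, since its features on these trees form an encoding. Thus the overhead in Theorem 5 has the right order for $L=O(\log n)$.

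### 4.5 Computational Efficiency

A spine of rank $r\ge2$ ends at a node with at least two children that are heads of rank $r-1$. Hence at most $n/2^{r-1}$ heads have rank $r$. This gives the bound on $s$, and bounds the number of shortcuts by
$$n+\sum_{r\ge2}(r-1)\frac{n}{2^{r-1}}=3n.$$
Blocks (Hopcroft and Tarjan 1973), tags and shortcuts are computable in linear time. A layer evaluates $O(n+\sum_B|B|^3)$ interactions. On a connected graph, Co-Sparsify evaluates $\Theta(n^2+\sum_B|B|^3)$.

## 5 Limitations, Future Work, and Conclusions

**Limitations:** The results concern worst-case distinguishing power under injective aggregation, and we ran no experiments. A head summarizes an entire spine, which may create a bottleneck at finite width. The constants in Theorem 5 are not optimized.

**Future Work:** The best asymptotic depth factor with linearly many shortcuts lies between 2 and 19. Its value remains open, as does the width that learned shortcut networks need.

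**Conclusions:** Three-node interactions across cut nodes are unnecessary for separating graphs, but removing them raises the worst-case depth from $L$ to $3(2^L-1)$. Linearly many tagged 2-node interactions bring it back to $O(L)$.

## Appendix A: Proofs of Lemmas and Theorems

A word $w(u,v)$ determines $d(u,v)$ and $w(v,u)$. We write $\star$ for concatenation that merges a shared end letter.

### Detailed Proof of Lemma 1

By conditions 2 and 3, the multisets of diagonal letters agree for every $j$. By condition 2, $D_{j+1}(u,v)$ determines $D_j(u,v)$. By induction, it suffices to show that it also determines
$$\{\!\{(D_j(u,t),D_j(t,v)):t\in V\}\!\}.$$

Put $R=2^j$, and call $t$ *near* if $\min(d(u,t),d(t,v))\le R$. The entry of any other pivot depends only on the diagonal letters of $u,t,v$. These entries follow by subtraction once the near ones are known.

If $u=v$, then $N_j(u,u)$ lists the near pivots. If $d(u,v)>2R$, no pivot is within $R$ of both ends, so $N_j(u,u)$ and $N_j(v,v)$ give all near entries.

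Otherwise $D_{j+1}(u,v)$ is the word of the route $c_0,B_1,\dots,c_k$. It determines every $N_j(c_i,c_i)$ and $N_j(c_{i-1},c_i)$. The tree path from a near pivot $t$ first meets the route at a block or at a node.

**Case 1: It meets at $B_i$.** This happens exactly when $d(c_{i-1},t)=d(t,c_i)$. The common value is at most $R$, so $t$ has a recognizable entry in $N_j(c_{i-1},c_i)$. We obtain
$$w_j(u,t)=w_j(u,c_{i-1})\star w_j(c_{i-1},t),\qquad w_j(t,v)=w_j(t,c_i)\star w_j(c_i,v).$$

**Case 2: It meets at $c_i$.** Then $d(c_i,t)\le R$, and both required words follow from $w_j(c_i,t)$. Start with all words listed by $N_j(c_i,c_i)$. If $i>0$, remove those whose route begins with $B_i$. They are characterized by $d(c_{i-1},t)\le d(c_i,t)\le R$, so $N_j(c_{i-1},c_i)$ lists them. If $i<k$, likewise remove those beginning with $B_{i+1}$. The remaining words belong exactly to the pivots within $R$ of $c_i$ that meet the route there.

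Finally, word lengths identify which listed pivots are near. ∎

### Detailed Proof of Lemma 2

By induction, $\beta_j(x,y)$ determines $\beta_j(y,x)$, $\beta_j(x)$ and $\beta_j(y)$. Also, $\beta_{j+1}(x)$ determines $M_j(x)$.

Let $\tau_j(x,y)$ consist of $\mathrm{up}_j(x)$, $\mathrm{up}_j(y)$ and, if $x,y$ share a family, $\beta_j(x,y)$. We apply Lemma 1 with $j_0=0$ and $J=L+1$. Condition 3 is the hypothesis. Condition 1 holds because every edge lies within a family or joins a node to its parent.

For condition 2, we may assume by symmetry that $y$ is in the family of $x$ or is its parent. Let $x_0=x$, let $x_1,x_2,\dots$ be its ancestors, and let $\Phi_i$ be the family of $x_i$. Every pivot $t$ in the component has exactly one of three positions.

1. **At or below some $z\in\Phi_0$.** The color $\beta_{j+1}(x,y)$ lists the triples $(\beta_j(x,z),\beta_j(z,y),M_j(z))$. If $y$ is the parent, use $\beta_{j+1}(x)$ instead.
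2. **At or below some $z\in\Phi_i\setminus\{x_i\}$, with $i\ge1$.** The color $\beta_{j+1}(x_i)$ lists the pairs $(\beta_j(x_i,z),M_j(z))$.
3. **At or below $x_i$, with $i\ge1$, but not through $\Phi_{i-1}$.** Take $M_j(x_i)$ and subtract the words through $\Phi_{i-1}$, which $\beta_{j+1}(x_{i-1})$ lists.

For a pivot counted by $N_j(x,y)$, the descent has length at most $2^j\le\Lambda$. Moreover, $x_i$ is among the first $2^j$ ancestors of $x$ or of $y$. Hence $w_{j+1}(x,y)$ supplies all colors used above, and the colors of $2^j$ further ancestors.

We thus know $\beta_j$ on both routes to $t$, on the first $2^j$ ancestors of each of their nodes, and on any step within a family. These data give $w_j(x,t)$ and $w_j(t,y)$, which proves condition 2.

By Lemma 1, $\mathrm{up}_{L+1}(v)$ determines $\chi_{L+1}(v,v)$. This color contains $\chi_L(v,v)$ and $\{\!\{\chi_L(v,t):t\in V\}\!\}$. ∎

### An Auxiliary Lemma for the Lower Bounds

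On a tree with any encoding, put $\omega_0(v)=\sigma_0(v,v)$ and
$$\omega_{r+1}(v)=\big(\omega_r(v),\{\!\{(\sigma_0(v,u),\sigma_0(u,v),\omega_r(u)):u\in V\}\!\}\big).$$

**Lemma 7.**

*(a) The $\chi_L$-histogram determines the number of walks of length $3\cdot2^L-2$ with any prescribed sequence of node labels.*

*(b) On trees, $\omega_{\lceil t/2\rceil}(v)$ determines $\sigma_t(v,v)$. For $u\ne v$, the values $\sigma_0(u,v)$, $\omega_{\lfloor t/2\rfloor}(u)$ and $\omega_{\lfloor t/2\rfloor}(v)$ determine $\sigma_t(u,v)$. In particular, trees with equal $\omega_r$-histograms are not separated at depth $2r-1$.*

*Proof.* (a) By induction, $\chi_j(u,v)$ determines $\chi_j(v,u)$, $\chi_j(u,u)$ and $\chi_j(v,v)$. Splitting at the midpoint shows that it counts the labeled $u$–$v$ walks of length $2^j$. Splitting $2^{j+1}-1=2^j+(2^j-1)$ shows inductively that $\chi_j(u,u)$ counts the labeled walks of length $2^j-1$ from $u$. Now split the given walk into parts of lengths $2^L-1$, $2^L$ and $2^L-1$, and sum over the two splitting nodes.

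(b) On a tree, $P(u,v)=\{u,v\}$ for $u\ne v$. The first two claims follow together from (1) by induction on $t$. The last follows because $\omega_r(v)$ lists the required data for all pairs $(v,u)$. ∎

### Detailed Proof of Theorem 3

**Collecting words.** Without encodings, $\sigma_t(x,y)$ determines $\sigma_t(y,x)$. For $t\ge1$, it also determines whether the pair is local and the size of its block, through adjacency and the number of pivots.

Fix $T\ge1$ and use the lettering $\sigma_T$. Let $W_r(x)$ be the multiset of words $w(x,t)$ with $d(x,t)=r$. For a block $B\ni x$, let $W_r^+(x,B)$ be the part whose routes begin with $B$, and let $W_r^-(x,B)$ be the rest. For distinct $x,y\in B$, we claim:

- (i) $\sigma_{T+2r}(x,x)$ determines $W_r(x)$;
- (ii) $\sigma_{T+2r}(x,y)$ determines $W_r^+(x,B)$ and $W_r^+(y,B)$;
- (iii) $\sigma_{T+2r+1}(x,y)$ determines $W_r^-(x,B)$ and $W_r^-(y,B)$.

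For $r=0$, (i) and (ii) are immediate. For each $r$, (iii) follows from them by subtraction. Finally,
$$W_{r+1}^+(x,B)=\biguplus_{z\in B\setminus\{x\}}w(x,z)\star W_r^-(z,B).$$
The update of $(x,y)$ aggregates over these $z$, and the update of $(x,x)$ aggregates over all local partners of $x$. Hence (iii) gives (i) and (ii) for $r+1$.

**Applying Lemma 1.** Suppose that $G,H$ have equal histograms at depth $3(2^L-1)$. For $1\le j\le L$, put $T_j=2^{j+1}-3$ and $\tau_j=\sigma_{T_j}$. Condition 3 holds.

For condition 1, take $j_0=1$. Given the common multiset of node labels, $\chi_1(u,v)$ is determined by $\chi_0(u,v)$, the labeled neighborhoods of $u$ and $v$, and their labeled common neighbors. The diagonal letters give the neighborhoods. If $d(u,v)=1$, all common neighbors lie in the block and are listed by $\sigma_1(u,v)$. If $d(u,v)=2$, only the middle node of the route can be one. If $d(u,v)>2$, there are none.

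For condition 2, put $R=2^j$, so that $T_{j+1}=T_j+2R$. Claim (i) handles $x=y$. For distinct $x,y\in B$, let $z$ be the node of $B$ closest to a pivot $t$, and put $r=d(z,t)$.

- If $z\in\{x,y\}$, the pivot counts when $r\le R$. Claims (i) and (ii) give $W_r^-(z,B)$.
- Otherwise it counts when $r\le R-1$. The color $\sigma_{T_j+2R}(x,y)$ lists the pairs $(\sigma_{T_j+2R-1}(x,z),\sigma_{T_j+2R-1}(z,y))$. By (iii), each gives $w_j(x,z)$, $w_j(z,y)$ and $W_r^-(z,B)$.

Thus $D_L$ determines $\chi_L$.

**Readout.** We show that the histogram at depth $T_L+k$ determines the multiset of words $w_L(u,v)$ with $d(u,v)=k$. This is clear for $k=0$.

For $k=2r+1$, sum over the middle step $(x,y)$ of the route and use (iii).

For $k=2r>0$, sum over the middle node $x$. Take all ordered pairs of words in $W_r(x)$, and subtract the pairs within each $W_r^+(x,B)$. Claims (i) and (ii) supply both sums. In the second, each incidence $(x,B)$ is reported by exactly $|B|-1$ pairs, and we divide by this known number.

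Since $T_L+2^L=3(2^L-1)$, the two graphs have the same words for all $k\le2^L$. The remaining values of $D_L$ follow by subtraction. Hence the $\chi_L$-histograms agree.

**Tightness.** Let $\ell=3\cdot2^L-2$. On the path $v_0,\dots,v_{2\ell+1}$, give $v_0,v_\ell,v_{\ell+1},v_{2\ell+1}$ four distinct labels, and leave the other nodes blank. This is $G$. Obtain $H$ by exchanging the two end labels. Only $G$ has a walk with the label sequence that $v_0,\dots,v_\ell$ has in $G$. By Lemma 7(a), the dense model separates them.

Put $r=\ell/2-1$. The *window* of a node or ordered edge is the labeled subpath within distance $r$ of it. It has at most $\ell-1$ edges, so it cannot contain both an end and a labeled middle node. Reflect the nodes and edges whose windows contain an end, and fix the others. This gives window-preserving bijections from $G$ to $H$.

By induction on $i\le r$, the labeled radius-$i$ ball determines $\omega_i$, and the $\omega_i$-histograms agree. By Lemma 7(b), the histograms of $\sigma_{2r}$ agree on diagonal pairs and on edges. Those on non-edges then agree by subtraction. Thus depth $2r=3(2^L-1)-1$ fails. ∎

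### Detailed Proof of Theorem 4

**Construction.** Let $\ell=3\cdot2^L-2$ and $m=\ell/2-1$. Form a multigraph on the triples $(i,a,b)$, with *level* $0\le i\le\ell$ and bits $a,b\in\mathbb F_2$. We require $a=0$ at level $0$ and $b=0$ at level $\ell$. Join $(i,a,b)$ to each $(i+1,b,c)$, and double the edges incident with levels $0$ and $\ell$.

This multigraph is 4-regular. Let $\mathcal T$ be its universal covering tree. A node of type $(i,a,b)$ receives the label $(i,a+b)$.

In $\mathcal T$, choose a path $x,y,w,o,z,y',x'$ with levels $m,m+1,m+2,m+1,m,m+1,m$. If $y$ has bits $(a,b)$, then $o$ has $(a+1,b)$ and $y'$ has $(a+1,b+1)$. So $y$ and $y'$ have the same label. The two lower neighbors of $y$ have different labels, so we can choose $x$ to have the label of $x'$.

Replace the edges $xy,x'y'$ by $xy',x'y$. This exchanges two subtrees and gives a 4-regular tree $\mathcal T'$. Let $G$ and $H$ be the balls of radius $\Delta=K\ell+3$ around $o$ in $\mathcal T$ and $\mathcal T'$. They have the same nodes and the same distances to $o$.

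**Dense separation.** Along a path of $G$ that ascends from level $0$ to level $\ell$, the label bits sum to $0$. In $H$, an ascending path through $xy'$ has sum $1$. Lemma 7(a) applies.

**Cancellation.** Let $\mathbf 1_i$ be the indicator of level $i$, and put $f_i=(-1)^a\mathbf 1_i$ and $g_i=(-1)^b\mathbf 1_i$. The adjacency operator $A$ of $\mathcal T$ has three properties:

- it preserves the span of the $\mathbf 1_i$;
- it annihilates $f_ig_i$ for $0<i<\ell$;
- for $0\le i<\ell$, it maps $g_i$ to a multiple of $f_{i+1}$, and $f_{i+1}$ to a multiple of $g_i$.

Indeed, any sum over a bit not fixed by the edge vanishes.

Let $U_r$ be spanned by all $\mathbf 1_i$, the $f_ig_i$ with $0<i<\ell$, and the $g_i,f_{i+1}$ with $i\le r$ or $i\ge\ell-1-r$. Then $U_r$ is $A$-invariant.

Let $\kappa_r(v)$ be the label of $v$, together with both bits if its level is at most $r$ or at least $\ell-r$. Every real function of $\kappa_r$ lies in $U_r$, and every member of $U_r$ is a function of $\kappa_{r+1}$.

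For $r\le m-2$, members of $U_r$ take equal values at $x,x'$ and equal values at $y,y'$. So the adjacency operators of $\mathcal T$ and $\mathcal T'$ agree on $U_r$. In a 4-regular tree, summation over the sphere of radius $k$ is a fixed polynomial in the adjacency operator. Therefore:

$(\ast)$ For $r\le m-2$ and every $k$, the multiset of $\kappa_r$-values at distance $k$ from $v$ is the same in $\mathcal T$ and $\mathcal T'$, and is a function of $\kappa_{r+1}(v)$.

**Passing to finite trees.** Let $C_r=\{v:\mathrm{dist}(o,v)\le\Delta-2K(r+1)\}$. We show for $r\le m-1$ that each node has the same $\omega_r$ in $G$ and $H$, and that $\kappa_r$ determines $\omega_r$ on $C_r$.

For $r=0$, the value $p(v,v)$ depends only on $\mathrm{dist}(o,v)$ and is constant on $C_0$.

In the inductive step, nodes farther than $K$ from $v$ contribute the common $\omega_r$-histogram minus the radius-$K$ ball. It therefore suffices to consider that ball.

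- If $\mathrm{dist}(o,v)>2K+3$, the radius-$2K$ balls around $v$ in $G$ and $H$ coincide. So do the updates.
- If $v\in C_{r+1}$, its radius-$2K$ ball is a full ball of the regular tree and lies in $C_r$. The encodings between $v$ and nearby nodes depend only on distance, and $(\ast)$ gives both claims.

These cases cover all nodes because $\Delta=2K(m+1)+3$. By Lemma 7(b), depth $2m-3=3(2^L-1)-4$ fails. ∎

### Detailed Proof of Theorem 5

Write $\xi_t(v)=\xi_t(v,v)$. For a head $q$, let $S_j(q)$ list the multisets $M_j(y)$ for all $y$ on its spine, indexed by depth. This also determines $\beta_j$ on the non-heads of the spine, since tags identify them among the one-letter words.

The *zone* of a rank $r\ge1$ is $g(r)=\min\{\lfloor\log_2r\rfloor,L+1\}$. Define
$$\theta(j,r)=j+7\min\{r,\ j+g(r)+1\},\qquad\theta(j,0)=j.$$
This function is nondecreasing in $r$, and satisfies
$$\theta(j,r)\ge\theta(j-1,r)+1,\tag{3}$$
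$$\theta(j,r)\ge\theta(j-1,r-1)+8,\tag{4}$$
$$\theta(j,r)\ge\theta(j,r')+7\quad\text{if }g(r')<g(r).\tag{5}$$

**Claim.** *For every head $q$ of rank $r$, the color $\xi_{\theta(j,r)}(q)$ determines $S_j(q)$.*

We use induction on $j$, and for fixed $j$ on $r$. When $j=0$, all references to index $j-1$ are omitted, because $\xi_0$ already determines $\beta_0$.

**Step 1: Decoding within a family.** Suppose the heads in the family $\Phi$ of $x$ have rank at most $r'$, and let $t\ge\theta(j-1,r')+2$. We show that
$$\xi_t(x)\text{ and }S_{j-1}(\alpha(x))\text{ determine }\beta_j(x).\tag{6}$$

At most one member of $\Phi$ is a non-head. It lies on the spine of $\alpha(x)$, so $S_{j-1}(\alpha(x))$ gives its $M_i$ for every $i<j$. If $x$ has no parent, all members are heads and this input is unnecessary.

Given this input, $\xi_{t-j+i}$ determines $\beta_i$ on $\Phi\times\Phi$, by induction on $i\le j$. Indeed, pivots in $\Phi$ are recognized by locality and equal depth. For a head $z\in\Phi$ and $i<j$, the color $\xi_{t-j+i}(\cdot,z)$ determines $\xi_{t-j+i-1}(z)$. By (3), $t-j+i-1\ge\theta(i,r')$, so the outer induction gives $M_i(z)$. All entries of (2) are therefore available, which proves (6).

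**Step 2: Collecting anchor chains.** Put $t=\theta(j,r)-6$. All heads strictly below $q$ have rank less than $r$. By (4), statement (6) holds for every $x$ strictly below $q$. For a head $z$ strictly below $q$, the color $\xi_t(z)$ determines $S_{j-1}(z)$. If $z$ is in a lower zone than $q$, it also determines $S_j(z)$, by (5).

Call a head $z$ *inner* if it is in the zone of $q$ and $\alpha^k(z)=q$ for some $1\le k\le\Lambda$. Such a $z$ has rank at least $k$. In zone $L+1$, this holds because its rank is at least $\Lambda$. In a zone $g\le L$, ranks increase strictly along the chain, so $k<2^g\le\mathrm{rank}(z)$. Thus $z$ has shortcuts to all of $\alpha(z),\dots,\alpha^k(z)$.

Now perform three hops:

1. Each head $z$ collects $\{\!\{\xi_t(x):\alpha(x)=z\}\!\}$.
2. Each inner head collects the resulting colors along its chain to $q$.
3. The head $q$ collects the multiset of these chains. It recognizes inner heads by their ranks and shortcut indices.

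So $\xi_{t+6}(q)$ determines all these data. It also determines $S_{j-1}(q)$, by (3).

**Step 3: Assembling words.** Consider the chain of an inner head $z$, or the trivial chain $z=q$. By (6), we recover $\beta_j$ on every spine of the chain, except at $q$ itself, where it is not needed. We also recover the multiset of pairs $(\beta_j(x),M_j(x))$ over the lower-zone heads $x$ with $\alpha(x)=z$. Depths show where each head attaches to the spine above it.

Take a downward path of length at most $\Lambda$ from a node $y$ on the spine of $q$. Let $z$ be the last head in the zone of $q$ that it visits after $y$, or $z=q$ if there is none. Then $z$ is inner or equals $q$. The path either ends on the spine of $z$, or leaves it through a lower-zone head $x$ and continues along a path counted by $M_j(x)$.

Enumerating these possibilities, and discarding words longer than $\Lambda$, counts each path exactly once. This gives $M_j(y)$ and proves the Claim.

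**Step 4: Readout.** Let $t^*=\theta(L+1,s)+1$. The first $\Lambda$ ancestors of $v$ lie on the spines of its first $\Lambda$ anchors. The Claim gives $\beta_{L+1}$ on the non-heads of these spines, and (6) gives it on their heads and on $v$. Hence the $\xi_{t^*}$-colors of $v$ and its first $\Lambda+1$ anchors determine $\mathrm{up}_{L+1}(v)$.

A head $z$ of rank $r$ reads its first $r$ anchors in one hop, and $\alpha^r(z)$ has rank at least $2r$. By induction, $k$ hops give it the first $(2^k-1)r$ anchors, or all of them if there are fewer. Thus $L+3$ hops suffice for any node. So do $s$ hops, since no node has more than $s$ anchors.

The total depth is
$$t^*+2\min\{s,L+3\}\le L+2+9\min\{s,2L+3\}.$$
Lemma 2 now gives the graph-level statement, and taking $H=G$ gives the node-level one. ∎

### Detailed Proof of Theorem 6

**(a)** On a connected graph, resistance distance $\rho$ is a metric. Moreover, $\rho(u,v)=\rho(u,z)+\rho(z,v)$ exactly when every $u$–$v$ path contains $z$ (Klein and Randić 1993; Zhang et al. 2023).

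In a component with $n$ nodes, let $X$ be the set of minimizers of $F(u)=\sum_v\rho(u,v)$. Suppose a node $z$ separates two members of $X$. One of them, say $u$, then lies in a part $U$ with $|U|<n/2$ after deleting $z$. This gives
$$F(u)-F(z)\ge(n-2|U|)\rho(u,z)>0,$$
a contradiction. So $X$ is a single node or lies in a unique block. Root the block-cut tree there.

Let $\bar\rho(v)$ be the mean of $\rho(x,v)$ over $x\in X$. Then $\bar\rho(v)=\bar\rho(z)+\rho(z,v)$ exactly when $z$ lies on every route from $X$ to $v$. This means that $z$ is $v$ or an ancestor of $v$. Consequently, constantly many layers determine $F$, membership in $X$, $\bar\rho$, the ancestor relation, the depths and $\beta_0$.

Suppose $\beta_j$ is known. In one hop, each node reads the $\beta_j$-values of its ancestors. In a second hop, each $z$ collects these lists from its descendants and obtains $M_j(z)$. Two more layers evaluate (2). After $L+1$ repetitions and one last hop, Lemma 2 applies.

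**(b)** Take a complete binary tree of height $2h$ and assign *states* from the top:

- A node of positive even height and state $0$ has children with states $00$ and $11$.
- A node of positive even height and state $1$ has two children with state $01$.
- A node with state $ab$ has children with states $a$ and $b$.

Label every node by its height, and every leaf also by its state. Let $G$ and $H$ have root states $0$ and $1$.

After $\lceil\log_24h\rceil$ layers, the dense model knows all distances by doubling, and hence the heights of lowest common ancestors. Suppose each leaf knows its ancestor's state at height $2i$. Its ancestor's state at height $2i+2$ is the sum modulo 2 of this bit and the bit of any leaf that meets it at height $2i+1$. This takes one dense layer, so $h$ more layers reveal the root state.

For the sparse model, any encoding depends only on the heights of $u$, $v$ and their lowest common ancestor. Let the *$r$-profile* of $v$ consist of its height and the states at heights at most $2r$ on its path to the root. We show by induction that it determines $\omega_r(v)$. The case $r=0$ is immediate.

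For the step, every node lies on the root path of $v$ or in a subtree hanging from that path. The $(r+1)$-profile of $v$ determines the $r$-profiles on the path. The hanging subtrees are of two kinds.

- A subtree of height at least $2r+2$ has equally many nodes of each state at height $2r$. Its multiset of $r$-profiles therefore depends only on its height.
- A lower subtree hangs from a node of height at most $2r+2$. The $(r+1)$-profile of $v$ determines its state, up to exchanging the two children of $v$, and hence its $r$-profiles.

This determines $\omega_{r+1}(v)$.

The first observation, applied to the whole tree, shows that $G$ and $H$ have equal $\omega_{h-1}$-histograms. By Lemma 7(b), depth $2h-3$ fails. ∎
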